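\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\F{{\mathcal F}}
\def\E{{\mathbb E}}
\def\e{\epsilon}
\def\ff{\varphi}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The rate of iterative proportional fitting with many marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative proportional fitting, also known as Sinkhorn's algorithm, is the standard method for entropic optimal transport, Schr\"odinger bridges and log-linear models. For three or more marginals, the known rates of convergence on general spaces require a bounded cost or assume that the iterates stay bounded. We determine the rate without such assumptions. If the solution has square integrable potentials, then after $n$ cycles through $N$ arbitrary, possibly overlapping, marginals the error in relative entropy is $O(n^{-1/(6N+1)})$. The order $1/N$ of this exponent is sharp, even for bounded potentials. Thus the rate $O(1/n)$ of the two-marginal theory does not extend to many marginals. The greedy and the random orders of fitting achieve an exponent of order at least $1/\sqrt N$. For multi-marginal transport with a nonnegative cost in $L_p$ of the product of the marginals, $1<p\le2$, the exponent does not deteriorate: the sharp rate is $n^{1-p}$ for every $N$.
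\end{abstract}

\section{Introduction}

This paper is about the speed of iterative proportional fitting when there are more than two marginals. Let $R$ be a probability measure on a measurable space $(\Omega,\F)$. Let $\F_1,\dots,\F_N$, $N\ge2$, be sub-$\sigma$-algebras of $\F$, and let $\mu_i$ be a probability measure on $\F_i$. We write $\Pi$ for the set of probability measures on $\F$ whose restriction to $\F_i$ (the $i$th {\it marginal}) is $\mu_i$ for every $i$. The problem to be solved is
\begin{equation}\label{1.1}
\inf_{P\in\Pi}H(P|R),
\end{equation}
where $H$ is the relative entropy. We assume throughout that the infimum is finite. It is then attained at a unique measure $P^*$ (see \cite{Cs}).

When the $\F_i$ are generated by groups of variables, (\ref{1.1}) is the problem of fitting a log-linear or graphical model. Another important case is {\it entropic transport} with cost $c$:
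\begin{equation}\label{1.2}
\Omega=X_1\times\dots\times X_N,\qquad \mu:=\mu_1\otimes\dots\otimes\mu_N,\qquad dR=Z^{-1}e^{-c}\,d\mu,
\end{equation}
where $\F_i$ is generated by the $i$th coordinate. A regularization parameter $\varepsilon$ is included by writing $c/\varepsilon$ for $c$. In machine learning, the case $N=2$ is used to compare distributions \cite{Cu}. The case $N\ge3$ gives barycenters and Schr\"odinger bridges through several distributions (see \cite{BCCNP}, \cite{NDDD}).

The following scheme for (\ref{1.1}) goes back to \cite{DS}.

{\bf Proportional Fitting (PF).} Start from $P_0:=R$. Step $t\ge1$ has two parts.

(1) Select an index $i_t\in\{1,\dots,N\}$.

(2) Correct the selected marginal:
$$
h_t:=\log\frac{d\mu_{i_t}}{d(P_{t-1}|_{\F_{i_t}})},\qquad dP_t:=e^{h_t}\,dP_{t-1}.
$$

We consider three rules of selection.

{\bf Cyclic Proportional Fitting (CPF).} Here $i_t\equiv t \pmod N$. In the case (\ref{1.2}) this is the multi-marginal Sinkhorn algorithm.

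{\bf Greedy Proportional Fitting (GPF).} Here $i_t$ is any maximizer of $H(\mu_i\,|\,P_{t-1}|_{\F_i})$.

{\bf Random Proportional Fitting (RPF).} Here the $i_t$ are independent and uniformly distributed.

We measure the error after $n$ blocks of $N$ steps ($n$ cycles, for the CPF) by
$$
a_n:=H(P^*|P_{nN}).
$$
We write $\nu(f):=\int f\,d\nu$ and $x^\pm:=\max(\pm x,0)$, and we set
$$
\rho_t:=\frac{dP_t}{dR},\qquad d_t:=\mu_{i_t}(h_t),\qquad J_t:=\sum_{s\le t}d_s,\qquad f_{t,i}:=\sum_{s\le t,\ i_s=i}h_s .
$$
Thus $\rho_t=\exp(\sum_if_{t,i})$ and $J_t=\sum_i\mu_i(f_{t,i})$. We also need the nonnegative functions
$$
\ell(x,y):=x\log(x/y)-x+y,\qquad \Psi(x):=e^x-1-x .
$$
The next lemma collects the elementary properties of one step.

\begin{Lemma}\label{L1.1} The PF is well defined, $h_t\in L_1(\mu_{i_t})$, and
\begin{equation}\label{1.3}
H(P^*|P_t)=H(P^*|P_{t-1})-d_t=a_0-J_t,
\end{equation}
\begin{equation}\label{1.4}
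\|\sqrt{\rho_t}-\sqrt{\rho_{t-1}}\|^2_{L_2(R)}\le\int\ell(\rho_t,\rho_{t-1})\,dR=d_t,
\end{equation}
\begin{equation}\label{1.5}
\tfrac12\|h_t^-\|^2_{L_2(\mu_{i_t})}\le\mu_{i_t}(\Psi(h_t^-))\le d_t .
\end{equation}
\end{Lemma}
\begin{proof} Suppose that $H(P^*|P_{t-1})<\infty$. Restriction to $\F_{i_t}$ does not increase entropy, so $h_t$ exists, with values in $[-\infty,\infty)$, and is $\mu_{i_t}$-integrable. Integration of $\log(dP^*/dP_t)=\log(dP^*/dP_{t-1})-h_t$ against $P^*$ gives (\ref{1.3}), and the induction continues. Next, $H(P_t|P_{t-1})=P_t(h_t)=d_t$ and $\ell(x,y)\ge(\sqrt x-\sqrt y)^2$, which gives (\ref{1.4}). Finally, $\mu_{i_t}(e^{-h_t})\le1$, and hence $\mu_{i_t}(\Psi(-h_t))\le d_t$. Now (\ref{1.5}) follows from $(x^-)^2/2\le\Psi(x^-)\le\Psi(-x)$.
\end{proof}

The case of two marginals is well developed. For qualitative convergence see \cite{Ru}, \cite{NW}, \cite{X}. Polynomial rates for unbounded costs are obtained in \cite{EN}, \cite{GN}, and exponential rates under convexity type assumptions in \cite{CDG}, \cite{CCGT}. For $N\ge3$, convergence with a bounded cost is proved in \cite{DG} and made quantitative in \cite{Ca}. We quote two results for comparison, the first from \cite{GN} and the second from \cite{Ca}. Neither is used below.

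\begin{Theorem}\label{T1.1} In (\ref{1.2}) let $N=2$, $X_1=X_2={\mathbb R}^d$, $c=|x_1-x_2|^2$, and let the marginals be subgaussian. Then the CPF satisfies $a_n=O(1/n)$.
\end{Theorem}

\begin{Theorem}\label{T1.2} In (\ref{1.2}) let $N$ be arbitrary and let $c$ be bounded. Then for the CPF the sequence $a_n$ decays geometrically.
\end{Theorem}

The proof of Theorem \ref{T1.1} uses a monotonicity of the marginal errors that is specific to $N=2$. Theorem \ref{T1.2} is extended to general linear constraints in \cite{EL}. There it is assumed that the log-densities of all iterates are uniformly bounded and that the sum of the constraint spaces is closed in $L_2$. The complexity bounds of \cite{LHCJ} for the greedy order concern finite spaces and depend on $\|c\|_\infty$. These results leave open the following question. How fast does proportional fitting converge for $N\ge3$ when no uniform bound on the iterates is available? We know of no earlier rate even for the barycenter cost $\sum_{i<j}|x_i-x_j|^2$ with general subgaussian marginals.

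The answer depends on whether one makes assumptions on the solution or on the cost. We call $\F_i$-measurable functions $g_i$ {\it potentials} of $P^*$ if $dP^*/dR=\exp(\sum_ig_i)$. Let $\gamma_N$ be the supremum of all $\gamma$ such that the CPF satisfies $a_n=O(n^{-\gamma})$ for every problem with $N$ marginals and potentials $g_i\in L_2(\mu_i)$. Theorems \ref{T3.1} and \ref{T4.1} give
\begin{equation}\label{1.6}
\frac1{6N+1}\le\gamma_N\le\frac5{\lfloor N/8\rfloor},
\end{equation}
the left inequality for all $N$ and the right one for $N\ge48$. The same bounds hold if the potentials are required to be bounded. For the GPF and the RPF we prove the exponent $1/(8\sqrt N+1)$, which exceeds $\gamma_N$ for large $N$. On quadratic functions, cyclic coordinate descent is known to be slower than the randomized version by a factor that depends on the number of coordinates \cite{SY}. Here the order of the steps affects the exponent of the rate.

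In the transport problem (\ref{1.2}) with $0\le c\in L_p(\mu)$, $1<p\le2$, Theorems \ref{T5.1} and \ref{T5.2} show that the worst-case rate of the CPF is exactly $n^{1-p}$ for every $N$. For the barycenter cost this gives $a_n=O(1/n)$ whenever the marginals have finite fourth moments.

Bounding the error by the marginal error times the size of the current potentials is standard for two marginals (see \cite{DGK}, \cite{GN}). In Section 2 we prove a one-sided bound of this kind for any $N$, in which the size is controlled by the total length of the steps made so far. To turn it into a rate we use the technique of DeVore and Temlyakov \cite{DT} for greedy expansions, in the form given for convex minimization in \cite[Section 5]{T}: the product of the error and a power of the total length does not increase.

\section{An error bound for the PF}

We call $G=(g_1,\dots,g_N)$ {\it admissible} if each $g_i$ is real-valued, $\F_i$-measurable and $\mu_i$-integrable, and $\int\exp(\sum_ig_i)\,dR\le1$. Denote
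$$
J(G):=\sum_{i=1}^N\mu_i(g_i),\qquad B(G):=1+\sum_{i=1}^N\|g_i^+\|_{L_2(\mu_i)} .
$$
Jensen's inequality gives $J(G)\le a_0$. Equality holds if $G$ consists of potentials of $P^*$.

In the following lemma we take $N$ measures, each with one correct marginal, and compare them with their common part.

\begin{Lemma}\label{L2.1} Let $G$ be admissible, $t\ge0$, and $w_i:=g_i-f_{t,i}$. Let $Q_0:=P_t$, and for $1\le i\le N$ let $Q_i\ll R$ be a probability measure with $i$th marginal $\mu_i$. Denote
$$
q_i:=\frac{dQ_i}{dR},\qquad q:=\min_{0\le i\le N}q_i,\qquad \delta:=\max_{0\le i\le N}\|\sqrt{q_i}-\sqrt q\|_{L_2(R)} .
$$
Then
\begin{equation}\label{2.1}
J(G)-J_t\le\int(q_0-q)\,dR+\sum_{i=1}^N\int(q_i-q)w_i^+\,dR .
\end{equation}
For $0\le i\le N$, $1<p\le2$ and measurable $V\ge0$ with $V\in L_p(Q_i)$ we have
\begin{equation}\label{2.2}
\int(q_i-q)V\,dR\le(4\delta^2)^{1-1/p}\|V\|_{L_p(Q_i)} .
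\end{equation}
If $B(G)<\infty$, then
\begin{equation}\label{2.3}
J(G)-J_t\le2\delta\Big(B(G)+\sum_{s\le t}\sqrt{2d_s}\Big).
\end{equation}
\end{Lemma}
\begin{proof} The function $w_i$ is $\F_i$-measurable and $\mu_i$-integrable, and $0\le q\le q_i$. Therefore, with $w:=\sum_iw_i$,
$$
J(G)-J_t=\sum_{i=1}^N\int q_iw_i\,dR=\sum_{i=1}^N\int(q_i-q)w_i\,dR+\int qw\,dR,
$$
and all the integrals converge absolutely. On the set $\{q>0\}$ we have $\rho_t\ge q>0$ and
$$
qw\le qe^w-q\le\rho_te^w-q=\exp\Big(\sum_ig_i\Big)-q .
$$
Hence $\int qw\,dR\le1-\int q\,dR=\int(q_0-q)\,dR$, and (\ref{2.1}) follows.

On $\{q_i>0\}$ put $\xi:=1-q/q_i$. Then $0\le\xi\le1$ and $\xi\le2(1-\sqrt{q/q_i})$. For $p':=p/(p-1)\ge2$ this yields $Q_i(\xi^{p'})\le Q_i(\xi^2)\le4\delta^2$. The left side of (\ref{2.2}) equals $Q_i(\xi V)$, so (\ref{2.2}) is H\"older's inequality.

Finally, $w_i^+\le g_i^++\sum_{s\le t,\,i_s=i}h_s^-$. We apply (\ref{2.2}) with $p=2$ to each term of (\ref{2.1}) and use (\ref{1.5}). This gives (\ref{2.3}).
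\end{proof}

The next lemma is the usual duality for (\ref{1.1}). We include the short proof.

\begin{Lemma}\label{L2.2} The supremum $J^*$ of $J(G)$ over bounded admissible $G$ equals $a_0$.
\end{Lemma}
\begin{proof} Take finite algebras ${\mathcal A}_i\subset\F_i$. Let $g_i$ range over the ${\mathcal A}_i$-measurable functions. Let $P$ range over the simplex of probability measures whose density with respect to $R$ is measurable for the algebra generated by all the ${\mathcal A}_i$. By the minimax theorem,
\begin{multline*}
\min_P\sup_g\Big(H(P|R)+\sum_i(\mu_i(g_i)-P(g_i))\Big)\\
=\sup_g\Big(\sum_i\mu_i(g_i)-\log\int e^{\sum_ig_i}dR\Big)\le J^* .
\end{multline*}
So some $P$ with $H(P|R)\le J^*$ agrees with $\mu_i$ on ${\mathcal A}_i$ for every $i$. The densities with $H(P|R)\le J^*$ form a closed, convex, uniformly integrable set, which is weakly compact in $L_1(R)$. By the finite intersection property this set meets $\Pi$. Thus $a_0\le J^*$.
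\end{proof}

\section{Rate of convergence of the CPF, the GPF and the RPF}

We first isolate the numerical part of the argument. Its proof follows \cite{DT} and \cite[Section 5]{T}.

\begin{Lemma}\label{L3.1} Let $\alpha,\beta,r_0,b_0>0$ and $\alpha\beta\ge1$. Suppose that for all $k\ge0$ we have $D_{k+1}\ge0$ and
$$
r_{k+1}=r_k-D_{k+1},\qquad b_{k+1}=b_k+\beta\sqrt{D_{k+1}},\qquad r_k\le\alpha b_k\sqrt{D_{k+1}} .
$$
Then
$$
r_n\le r_0\Big(1+\frac{2\beta}{\alpha}\cdot\frac{nr_0}{b_0^2}\Big)^{-1/(1+2\alpha\beta)} .
$$
\end{Lemma}
\begin{proof} We may suppose that $r_n>0$, so that $r_k>0$ for $k\le n$. For $k<n$ put $y:=\sqrt{D_{k+1}}/(\alpha b_k)$. Then
$$
\frac{r_{k+1}}{r_k}\le1-y,\qquad \Big(\frac{b_{k+1}}{b_k}\Big)^{1/(\alpha\beta)}=(1+\alpha\beta y)^{1/(\alpha\beta)}\le1+y .
$$
Hence $r_kb_k^{1/(\alpha\beta)}$ does not increase. With $x_k:=r_k/r_0$ this means $b_k\le b_0x_k^{-\alpha\beta}$. Put $s:=1+2\alpha\beta$ and $\kappa:=r_0/(\alpha b_0)^2$. We obtain
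$$
\frac{D_{k+1}}{r_k}\ge\frac{r_k}{(\alpha b_k)^2}\ge\kappa x_k^s,\qquad\text{that is,}\qquad x_{k+1}\le x_k(1-\kappa x_k^s).
$$
Since $(1-u)^{-s}\ge1+su$ for $0\le u<1$, we get $x_{k+1}^{-s}\ge x_k^{-s}+s\kappa$. Thus $x_n^{-s}\ge1+ns\kappa\ge1+2n\alpha\beta\kappa$, as required.
\end{proof}

\begin{Theorem}\label{T3.1} Let $G$ be admissible, $J:=J(G)>0$ and $B:=B(G)<\infty$. Then for all $n\ge1$
\begin{equation}\label{3.1}
a_n\le a_0-J+J\Big(1+\frac{nJ}{B^2}\Big)^{-\gamma},
\end{equation}
where $\gamma=1/(6N+1)$ for the CPF and $\gamma=1/(8\sqrt N+1)$ for the GPF and the RPF. For the RPF, $a_n$ is replaced by its expectation. In particular, if $P^*$ has potentials $g_i\in L_2(\mu_i)$, then
$$
a_n\le a_0^{1-\gamma}(B^2/n)^{\gamma}.
$$
\end{Theorem}
\begin{proof} Consider the CPF. Put $r_k:=J-J_{kN}$ and $D_k:=J_{kN}-J_{(k-1)N}$. We apply Lemma \ref{L2.1} with $t=kN$ and $Q_i=P_{t+i}$. At every point,
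$$
\sqrt{q_i}-\sqrt q\le\sum_{s=t+1}^{t+N}|\sqrt{\rho_s}-\sqrt{\rho_{s-1}}| .
$$
By (\ref{1.4}) it follows that
\begin{equation}\label{3.2}
\delta\le\sum_{s=t+1}^{t+N}\sqrt{d_s}\le\sqrt{ND_{k+1}} .
\end{equation}
In the same way, the sum of $\sqrt{2d_s}$ over the $j$th cycle is at most $\frac32\sqrt{ND_j}$. So (\ref{2.3}) gives the hypotheses of Lemma \ref{L3.1} with $b_0=B$, $\alpha=2\sqrt N$, $\beta=\frac32\sqrt N$. Since $a_n=a_0-J+r_n$ by (\ref{1.3}), we obtain (\ref{3.1}).

Now consider the GPF and the RPF; for the GPF the expectations below are trivial. Put $r_t:=J-\E J_t$ and $D_t:=\E d_t$. Let $Q_i$ be the result of correcting the $i$th marginal of $P_t$, and let $d^{(i)}:=H(\mu_i\,|\,P_t|_{\F_i})$. At every point,
$$
(\sqrt{q_i}-\sqrt q)^2\le2\sum_{j=1}^N(\sqrt{q_j}-\sqrt{q_0})^2 .
$$
Hence $\delta^2\le2\sum_jd^{(j)}$ by (\ref{1.4}). Under either rule of selection this implies $\E\delta^2\le2ND_{t+1}$. We take expectations in (\ref{2.3}) and use the inequalities of Cauchy--Schwarz and Minkowski:
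$$
r_t\le2\sqrt{2ND_{t+1}}\Big(B+\sum_{s\le t}\sqrt{2D_s}\Big).
$$
Lemma \ref{L3.1} with $\alpha=2\sqrt{2N}$, $\beta=\sqrt2$ and $nN$ steps gives (\ref{3.1}).
\end{proof}

Inequality (\ref{3.1}) does not involve the size of $\Omega$, the smallest marginal probability, or the angles between the spaces $L_2(\mu_i)$. It also applies when $P^*$ has no potentials, because $a_0-J(G)$ can be made arbitrarily small by Lemma \ref{L2.2}.

For $N=2$ and bounded potentials a maximum principle gives more. After the $i$th marginal is corrected we have $e^{w_i}=\E_{P^*}(e^{-w_j}|\F_i)$, where $j$ is the other index. So the $w_i$ stay uniformly bounded. Then (\ref{2.1}), (\ref{2.2}) and (\ref{3.2}) give $a_k\le C\sqrt{a_k-a_{k+1}}$, and we recover the familiar rate $a_n=O(1/n)$. The next section shows that this rate fails for large $N$.

\section{A lower bound for the CPF}

\begin{Theorem}\label{T4.1} Let $N\ge48$ and $m:=\lfloor N/8\rfloor$. There is a problem (\ref{1.1}) with $N$ marginals on a countable set $\Omega$ such that $P^*$ has bounded potentials and the CPF satisfies
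$$
a_n\ge c(N)\,n^{-5/m},\qquad n=1,2,\dots,
$$
with $c(N)>0$.
\end{Theorem}

The example consists of infinitely many generations with geometrically decreasing masses. While the algorithm corrects one generation, it transfers all but a fraction $O(1/m)$ of the error to the lighter generations, which take longer to correct.

\begin{proof} Trivial $\sigma$-algebras do not affect the algorithm, so we may take $N=8m$. Put
$$
x:=5/m\in(0,1),\qquad \theta:=(1+x)/4,\qquad \lambda:=4^{1/(1+x)}>1 .
$$
By strict convexity $(1+x)\log(1+x)<x\log4$ on $(0,1)$, which is equivalent to $\theta\lambda<1$. Fix $\eta\in(0,1/4)$ such that
\begin{equation}\label{4.1}
(\theta+2\eta)\lambda\le1-\eta,
\end{equation}
and put $L:=\log((1-\eta)/\eta)$. A small number $\e>0$ will be chosen later.

{\it The measures.} For each $k\ge0$ take a {\it reservoir} $A_k$ and $m$ {\it particles} $(k,1),\dots,(k,m)$, which form the generation $\Gamma_k$. Every reservoir and every particle has two states, $+$ and $-$. The set $\Omega$ consists of all these states. For $u\in\Gamma_k$ we define
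$$
P^*(A_k,\pm):=R(A_k,\pm):=4^{-k},
$$
$$
P^*(u,+):=R(u,-):=\eta\e4^{-k},\qquad P^*(u,-):=R(u,+):=(1-\eta)\e4^{-k}.
$$
The two measures have the same finite total mass. We omit the common normalizing factor. It does not change the multipliers $e^{h_t}$, and it changes $a_n$ by a constant factor.

{\it The marginals.} We divide a cycle into two halves of $4m$ steps. Reservoirs with even $k$ work in the first half and reservoirs with odd $k$ work in the second. At step $i$ of its half, $A_k$ has a set $S_i$ of particles {\it attached} to it. We start from $S_0=\emptyset$ and change the set by one particle per step, in this order:
\begin{quote}
add $(k,1),\dots,(k,m)$;\quad add $(k+1,1),\dots,(k+1,m)$;\\
remove $(k,m),\dots,(k,1)$;\quad remove $(k+1,m),\dots,(k+1,1)$.
\end{quote}
Thus $S_{4m}=\emptyset$. In the other half nothing is attached to $A_k$. Reservoirs that work in the same half use disjoint sets of particles.

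The $\sigma$-algebra of a step is generated by the following atoms. A reservoir $A_k$ with attached set $S$ gives the two atoms $(\{A_k\}\cup S)\times\{+\}$ and $(\{A_k\}\cup S)\times\{-\}$. An unattached particle $u$ gives the single atom $\{u\}\times\{+,-\}$. We define $\mu_i$ as the restriction of $P^*$ to $\F_i$.

Let $\sigma:\Omega\to\{\pm1\}$ be the sign of a state, and let $\chi$ be the indicator of the states of reservoirs. At step $2m$ every particle is attached, so $\sigma$ is $\F_{2m}$-measurable. At step $4m$ no particle is attached, so $\sigma\chi$ is $\F_{4m}$-measurable. We have
$$
\log(dP^*/dR)=-L\sigma+L\sigma\chi .
$$
It follows that $H(Q|R)=H(Q|P^*)+H(P^*|R)$ for $Q\in\Pi$. So $P^*$ is the solution of (\ref{1.1}), and its potentials are bounded.

{\it One half of a cycle.} At the beginning of each half, both states of $A_k$ have mass $4^{-k}$, and each particle of $\Gamma_k$ has total mass $\e4^{-k}$. Indeed, this is true for $R$, and the last step of each half restores it.

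Fix a half and a reservoir $A_k$ that works in it, and multiply all masses by $4^k$. A particle $u$ then has mass $\e\omega_u$, where $\omega_u=1$ on $\Gamma_k$ and $\omega_u=1/4$ on $\Gamma_{k+1}$. Let $\pi_u$ be the fraction of this mass in the state $+$ at the beginning of the half. Denote
$$
z_u:=\log\frac{\pi_u}{1-\pi_u},\qquad e_u:=\omega_u(\pi_u-\eta)\le\omega_u,\qquad e(S):=\sum_{u\in S}e_u .
$$
Below, $\e$ is small in terms of $m$, and the constants in $O(\cdot)$ depend only on $m$.

All multipliers during the half are $1+O(\e)$. This follows by induction over its $4m$ steps. If the earlier multipliers are $1+O(\e)$, then an atom containing a state of $A_k$ has current mass and prescribed mass $1+O(\e)$. The atom of an unattached particle has current mass $\e\omega_u(1+O(\e))$ and prescribed mass $\e\omega_u$. In both cases the next multiplier is $1+O(\e)$.

Let $y_i^\pm$ be the mass of $(A_k,\pm)$ after step $i$, with $y_0^\pm=1$. After step $i$ the atom containing this state has its prescribed mass. The mass of each state of a particle has changed by $O(\e^2)$ since the beginning of the half. Therefore
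\begin{equation}\label{4.2}
y_i^\pm=1\mp\e\,e(S_i)+O(\e^2).
\end{equation}
Suppose that $u$ is attached exactly at the steps $i'+1,\dots,i''$. At these steps $(u,\pm)$ receives the same multipliers as $(A_k,\pm)$, and their product is $y^\pm_{i''}/y^\pm_{i'}$. At all other steps the two states of $u$ receive equal multipliers. By (\ref{4.2}) the change of $z_u$ over the half is
\begin{equation}\label{4.3}
2\e\big(e(S_{i'})-e(S_{i''})\big)+O(\e^2).
\end{equation}

For $u=(k,j)$ we have $i'=j-1$, $i''=3m-j$, and
$$
S_{i'}=\{(k,l):l<j\},\qquad S_{i''}=\{(k,l):l\le j\}\cup\Gamma_{k+1}.
$$
Hence
\begin{equation}\label{4.4}
e(S_{i'})-e(S_{i''})=-e_u-e(\Gamma_{k+1})\ge-1-m/4 .
\end{equation}
For $u=(k+1,j)$ we have $i'=m+j-1$, $i''=4m-j$, and
$$
S_{i'}=\Gamma_k\cup\{(k+1,l):l<j\},\qquad S_{i''}=\{(k+1,l):l\le j\}.
$$
Hence
\begin{equation}\label{4.5}
e(S_{i'})-e(S_{i''})=e(\Gamma_k)-e_u\ge m\Big(\min_{v\in\Gamma_k}\pi_v-\eta\Big)-1/4 .
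\end{equation}

{\it Many cycles.} Let $\pi_u(n)$ and $z_u(n)$ be the values after $n$ cycles. We have $z_u(0)=L$ for every $u$. In each cycle a particle $u\in\Gamma_k$, $k\ge1$, is attached once to $A_k$ and once to $A_{k-1}$. We use (\ref{4.4}) for the former and (\ref{4.5}) for the latter. The fractions $\pi_v$ change by $O(\e)$ within a cycle, so we may take their values at its beginning. Then (\ref{4.3}) gives
$$
z_u(n+1)-z_u(n)\ge2\e m\Big(\min_{v\in\Gamma_{k-1}}\pi_v(n)-\eta-\theta\Big)-O(\e^2).
$$
We now fix $\e$ so small that the last term is at most $2\e m\eta$. Then, for all $n\ge0$, $k\ge1$ and $u\in\Gamma_k$,
\begin{equation}\label{4.6}
z_u(n+1)-z_u(n)\ge2\e m\Big(\min_{v\in\Gamma_{k-1}}\pi_v(n)-\theta-2\eta\Big).
\end{equation}

We claim that $\pi_u(n)\ge1-\eta$, or equivalently $z_u(n)\ge L$, whenever $u\in\Gamma_k$ and $0\le n<\lambda^k$. For $k=0$ this is the initial condition. Assume the claim for $k-1$. We sum (\ref{4.6}), using the claim at times less than $\lambda^{k-1}$ and $\pi_v\ge0$ at later times. For $u\in\Gamma_k$ and all $n$ we get
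\begin{equation}\label{4.7}
z_u(n)-L\ge2\e m\big((1-\eta)\min(n,\lambda^{k-1})-(\theta+2\eta)n\big).
\end{equation}
By (\ref{4.1}) the right side is nonnegative for $n\le\lambda^k$. This proves the claim, and with it (\ref{4.7}) for every $k\ge1$.

Given $n\ge1$, let $k\ge1$ be the smallest integer with $\lambda^{k-1}\ge n$. Then $\lambda^{k-2}<n$, and $4=\lambda^{1+x}$ gives $4^{-k}\ge n^{-1-x}/16$. Take $u\in\Gamma_k$. By (\ref{4.7}),
$$
z_u(n)\ge L+\nu n,\qquad \nu:=2\e m(1-\theta-3\eta)>0 .
$$
Since $e^{-L}\le1-\eta$, it follows that
$$
P_{nN}(u,-)\le\e4^{-k}e^{-L-\nu n}\le e^{-\nu n}P^*(u,-).
$$
The error $a_n$ is the sum of the nonnegative terms $\ell(P^*(\omega),P_{nN}(\omega))$ over $\omega\in\Omega$. We keep the term $\omega=(u,-)$ and use the convexity of $\Psi$:
$$
a_n\ge P^*(u,-)\Psi(-\nu n)\ge(1-\eta)\e4^{-k}\,n\Psi(-\nu)\ge c(N)n^{-x}. \qedhere
$$
\end{proof}

Theorems \ref{T3.1} and \ref{T4.1} together prove (\ref{1.6}). We do not know whether bounded potentials imply the rate $O(1/n)$ for $3\le N<48$, or whether the order $1/\sqrt N$ is sharp for the GPF and the RPF.

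The slow convergence also occurs in finite tables. For odd $K$, delete the generations $\Gamma_k$ with $k>K$ and the reservoirs $A_k$ with $k\ge K$. Inequality (\ref{4.6}) remains true, so the lower bound holds for $n\le\lambda^{K-1}$. Thus $O(N\log n)$ points suffice for the first $n$ cycles.

Each point of $\Omega$ is determined by the $N$ atoms that contain it. The example can therefore be viewed as a transport problem whose cost takes the value $+\infty$. We now show that a moment condition on a nonnegative cost removes the dependence of the exponent on $N$.

\section{Rate of convergence of the multi-marginal Sinkhorn algorithm}

In this section we consider the CPF for the problem (\ref{1.2}) with $c\ge0$, and we write $\|c\|_p$ for the norm in $L_p(\mu)$. We need a lemma which says that a large growth of mass within one cycle costs much entropy.

\begin{Lemma}\label{L5.1} For every $\eta>0$ there is $\Lambda=\Lambda(N,\eta)\ge1$ with the following property. If $x_1,\dots,x_N>0$ and $x_N>\Lambda\min_jx_j$, then
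$$
x_N\le\eta\sum_{j=2}^N\ell(x_j,x_{j-1}).
$$
\end{Lemma}
\begin{proof} The function $\phi(x):=x\exp(-1-1/(\eta x))$ is increasing, and $0<\phi(x)<x$. Let $1/\Lambda$ be the value of its $(N-1)$th iterate at $1$. By homogeneity we may assume $x_N=1$. If the conclusion fails, then $\ell(x_j,x_{j-1})<1/\eta$ for every $j$, and so $x_{j-1}\ge\phi(x_j)$. Then all $x_j\ge1/\Lambda$, contrary to the hypothesis.
\end{proof}

\begin{Theorem}\label{T5.1} Let $1<p\le2$ and $0\le c\in L_p(\mu)$. Then the CPF for (\ref{1.2}) satisfies
$$
a_n\le C(N)(1+\|c\|_p)^p\,(n+1)^{1-p},\qquad n\ge0 .
$$
\end{Theorem}
\begin{proof} Put $M:=1+\|c\|_p$. Let $c_i(x_i)$ be the integral of $c$ over all the other variables with respect to $\mu$. Then $c_i\ge0$ and $\|c_i\|_{L_p(\mu_i)}\le\|c\|_p$. Since $Z\le1$, we have
\begin{equation}\label{5.1}
0\le J_t\le a_0\le H(\mu|R)=\|c\|_1+\log Z\le\|c\|_1 .
\end{equation}
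All iterates are equivalent to $\mu$, and we take real-valued versions of the $h_t$. Pointwise inequalities below hold $\mu$-almost everywhere.

{\it Upper bounds for potentials.} Let $G$ be admissible with $J(G)\ge0$, and suppose that the measure $\exp(\sum_jg_j)R$ has $i$th marginal $\mu_i$. Its density with respect to $\mu$ integrates to one over the variables other than $x_i$. Jensen's inequality gives
\begin{equation}\label{5.2}
g_i-\mu_i(g_i)\le c_i-J(G)+\log Z\le c_i .
\end{equation}
Denote $\ff_{t,i}:=f_{t,i}-\mu_i(f_{t,i})$. This function starts at zero and changes only when the $i$th marginal is corrected. So (\ref{5.2}) gives $\ff_{t,i}\le c_i$ for all $t$ and $i$.

Next take a bounded admissible $G$ with $J(G)\ge0$. Add a nonnegative constant to $g_1$ so that $\exp(\sum_jg_j)R$ is a probability measure, and run one cycle of the CPF from this measure. We add the logarithms of the multipliers to the corresponding $g_i$. This does not decrease $J(G)$, and the new $G$ is admissible and satisfies $g_i-\mu_i(g_i)\le c_i$ for all $i$. By Lemma \ref{L2.2}, the supremum of $J(G)$ over such $G$ is $a_0$.

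{\it An inequality for one cycle.} Fix $k\ge2$ and put
$$
t:=kN,\qquad s_i:=(k-1)N+i,\qquad D_j:=a_{j-1}-a_j,\qquad T_k:=D_{k-1}+D_k .
$$
We apply Lemma \ref{L2.1} with $Q_i=P_{s_i}$, so that $Q_0=Q_N$. As in (\ref{3.2}), $\delta^2\le ND_k$. Let $G$ be as above. After adding to the $g_i$ constants with zero sum, we may assume that $\mu_i(w_i)=(J(G)-J_t)/N\le\|c\|_1$ for every $i$. Then
$$
w_i\le v_i:=c_i-\ff_{t,i}+\|c\|_1,\qquad v_i\ge0 .
$$
The functions $v_i$ do not depend on $G$. Taking the supremum in (\ref{2.1}), we find
\begin{equation}\label{5.3}
a_k\le\int(q_0-q)\,dR+\sum_{i=1}^N\int(q_i-q)v_i\,dR .
\end{equation}

We bound $v_i$ in two ways. Write $s:=s_i$ and $u_s:=dP_s/d\mu$. We have $\ff_{t,i}=\ff_{s,i}$ and
$$
\log u_s=J_s-\log Z+\sum_j\ff_{s,j}-c,
$$
where $J_s-\log Z\le\|c\|_1$ by (\ref{5.1}). Since $c\ge0$ and $\ff_{s,j}\le c_j$, this gives
\begin{equation}\label{5.4}
v_i\le2\|c\|_1+\sum_{j=1}^Nc_j+(\log u_s)^- .
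\end{equation}
Also $0\le\mu_i(f_{t,i})\le J_t\le\|c\|_1$, and so
\begin{equation}\label{5.5}
v_i\le2\|c\|_1+c_i+f_{t,i}^- .
\end{equation}

Take $\eta:=1/(360N)$ and $\Lambda$ from Lemma \ref{L5.1}, and consider the set
$$
E_i:=\Big\{\rho_s>\Lambda\min_{s-N<l\le s}\rho_l\Big\}.
$$
Lemma \ref{L5.1} and (\ref{1.4}) give
\begin{equation}\label{5.6}
P_s(E_i)\le\eta\sum_{l=s-N+2}^sd_l\le\eta T_k .
\end{equation}
We use (\ref{5.4}) outside $E_i$ and (\ref{5.5}) on $E_i$. Then $v_i\le V_i+f_{t,i}^-{\bf 1}_{E_i}$, where
$$
V_i:=2\|c\|_1+c_i+(\log u_s)^-+{\bf 1}_{\Omega\setminus E_i}\sum_{j\ne i}c_j .
$$

For each $j$, one of the measures $P_l$ with $s-N<l\le s$ has $j$th marginal $\mu_j$. Outside $E_i$ we have $\rho_s\le\Lambda\rho_l$. Hence $\|{\bf 1}_{\Omega\setminus E_i}c_j\|_{L_p(P_s)}\le\Lambda\|c\|_p$. Further, $x\log^2x\le1$ on $(0,1]$, so $\|(\log u_s)^-\|_{L_2(P_s)}\le1$. Altogether $\|V_i\|_{L_p(P_s)}\le2N\Lambda M$. By (\ref{2.2}),
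\begin{equation}\label{5.7}
\int(q_0-q)\,dR+\sum_{i=1}^N\int(q_i-q)V_i\,dR\le C_1MT_k^{1-1/p},\qquad C_1:=6N^3\Lambda .
\end{equation}

It remains to integrate $f_{t,i}^-$ over $E_i$. For $L\ge2$ and $x\ge0$ we have
$$
(x-L)^+\le e^{-L}\Psi(x),
$$
because $x-L\le e^{x-L-1}$ and $\Psi(x)\ge e^x/2$ for $x\ge2$. Put $L_j:=3+2\log(k/j)$ for $1\le j\le k$. From $k!\ge(k/e)^k$ we get $\sum_jL_j\le5k$, and thus
$$
f_{t,i}^-\le5k+\sum_{j=1}^ke^{-L_j}\Psi\big(h^-_{(j-1)N+i}\big).
$$
The last sum is $\F_i$-measurable and $P_s$ has $i$th marginal $\mu_i$. So (\ref{1.5}) and (\ref{5.6}) give
$$
\int_{E_i}f_{t,i}^-\,dP_s\le5k\eta T_k+e^{-3}k^{-2}\sum_{j=1}^kj^2d_{(j-1)N+i}.
$$
We sum over $i$ and combine the result with (\ref{5.3}) and (\ref{5.7}):
\begin{equation}\label{5.8}
a_k\le C_1MT_k^{1-1/p}+\frac{k}{72}\,T_k+e^{-3}k^{-2}\sum_{j=1}^kj^2D_j .
\end{equation}

{\it The induction.} Put $A:=(10C_1M)^p$ and $A_k:=A(k+1)^{1-p}$. We prove that $a_k\le A_k$ for all $k$. For $k=0,1$ this follows from $a_k\le\|c\|_1\le A/2$. Suppose that $k\ge2$ is the first index with $a_k>A_k$. Then
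$$
T_k=a_{k-2}-a_k\le A_{k-2}-A_k\le2A(k-1)^{-p}\le18A(k+1)^{-p}.
$$
So the first term on the right of (\ref{5.8}) is at most $\sqrt{18}\,C_1MA^{-1/p}A_k\le A_k/2$, and the second is at most $A_k/4$. Summation by parts gives
$$
\sum_{j=1}^kj^2D_j\le\sum_{j=1}^k(2j-1)a_{j-1}\le2A\sum_{j=1}^kj^{2-p}\le2Ak^{3-p}.
$$
So the third term is at most $4e^{-3}A_k\le A_k/4$. Hence $a_k\le A_k$, a contradiction. The theorem follows with $C(N)=100C_1^2$.
\end{proof}

The constant $C(N)$ obtained from Lemma \ref{L5.1} grows like a tower of exponentials in $N$, and we do not know its true order. The dependence on $n$ is sharp, as the following two-point example shows.

\begin{Theorem}\label{T5.2} Let $N\ge2$, $1<p\le2$ and $n\ge1$. There is a problem (\ref{1.2}) with $c\ge0$ and $\|c\|_p\le6$ for which the CPF satisfies $a_n\ge n^{1-p}/8$.
\end{Theorem}
\begin{proof} Let $X_1=X_2=\{0,1\}$, and let the other spaces be single points. Put
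$$
\tau:=n^{-p}/4,\qquad \mu_1(1):=2\tau,\qquad \mu_2(1):=\tau .
$$
Let $c(1,0):=6n$ and $c:=0$ elsewhere. Then $\|c\|_p\le6$. The marginal constraints force $P^*(1,0)\ge\tau$.

Denote $\sigma_k:=\exp(f_{kN,2}(1)-f_{kN,2}(0))$, so that $\sigma_0=1$. Suppose that $k\le n$ and $9^{-k}\le\sigma_k\le1$. The measure $P_{kN+1}$ has first marginal $\mu_1$. Computing its conditional distributions given $x_1$, we find $P_{kN+1}(0,1)\le\tau$ and
\begin{equation}\label{5.9}
P_{kN+1}(1,0)\le2e^{-6n}/\sigma_k\le\tau e^{-n}/2 .
\end{equation}
The last inequality follows from $16n^29^n\le e^{5n}$. Hence $y:=P_{kN+1}(x_2=1)$ lies in $[\tau,3\tau]$, and
$$
\frac{\sigma_{k+1}}{\sigma_k}=\frac{\tau(1-y)}{y(1-\tau)}\in[1/9,1].
$$
By induction, (\ref{5.9}) holds for $k=n$. Therefore
$$
a_n\ge H(P^*|P_{nN+1})\ge\ell(\tau,\tau e^{-n}/2)\ge\tau(n+\log2-1)\ge\tau n/2 . \qedhere
$$
\end{proof}

\end{document}
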